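Claude

*Autonomous unpublished manuscript*

RH: LINKED EDGE LENGTHS AND TERRACES

# Maximum likelihood on terraces can be positively misleading under a correct model

*Abstract.*—When sequences are missing from a multi-locus alignment and each locus has its own edge lengths, many trees can share one likelihood score and so form a terrace. Linking the edge lengths across loci can break these ties. We prove that it can break them systematically against the true tree, even when the model is exactly right. First, under a mild condition on the overlap between loci, we determine the limit of maximum likelihood (ML) for every true tree and all edge lengths. The limit is an "unzipped" tree, in which each true clade is broken into the groups of taxa connected by shared loci. All of its clades, true or false, receive bootstrap support tending to 100%. With two loci, the ML tree can have no correct nontrivial split and full support on all but one. Second, for arbitrary taxon coverage and generic edge lengths, the probability that the true tree is an ML tree tends to zero or one, according to a rank criterion. Third, we give an open set of edge lengths on which ML converges to a single, fully resolved, wrong tree. Finally, we prove in general form the inconsistency under heterotachy that Sanderson and colleagues observed by simulation.

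(Keywords: phylogenetics, terrace, missing data, statistical consistency, bootstrap)

&nbsp;

Large supermatrices often lack most of their possible sequences. Such matrices create *terraces*, which are sets of trees with identical scores (Sanderson et al. 2011). Sanderson et al. (2014) traced the ties in likelihood to the use of separate edge lengths at each locus, and asked whether the ambiguity is real or is better removed by changing the model. The obvious change is to link edge lengths across loci, as most concatenated analyses do. Their simulations suggested that ML can then be inconsistent if the true edge lengths differ between loci (heterotachy). They left a general proof open. In their example the problem disappeared when the model was correct.

A correct model is usually thought to be enough. ML is consistent for complete data (Chang 1996) and, under suitable conditions, for alignments with gaps (Truszkowski and Goldman 2016). The effects of missing data have been debated mainly through simulations and examples (Lemmon et al. 2009; Wiens and Morrill 2011). In particular, Simmons (2012a,b) found spurious resolution and support in matrices with non-overlapping taxon sampling, and some of his observations may be instances of the effect studied here. The analytical failures known to us rely on a wrong model (Xia 2014; Roch and Steel 2015) or on a degenerate one without substitutions (Warnow 2012).

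Four taxa show that a correct model is not enough. Sample $x,y,a$ at one locus and $x,y,b$ at another, as Sanderson et al. (2014) did, but let the true tree be $xy|ab$. The first locus estimates where $a$ joins the path from $x$ to $y$, and the second estimates where $b$ joins it. The true tree requires these two points to coincide. Their estimates almost never do, so one of the other two trees almost always fits better.

In this example the false edge shrinks as sequences grow. In larger trees, however, separating two attachment points can force everything below them apart as well. The result is a set of false clades with long stems and full bootstrap support. Our main result, Theorem 4, says exactly which trees ML then returns.

## Background

### *Definitions*

*Data.*—Let $X$ be a set of $n\ge4$ taxa. Locus $i=1,\dots,m$ has $k_i$ sites and is sampled for a set $L_i$ of at least two taxa. We let $k=\sum_i k_i\to\infty$ with $k_i/k\to w_i>0$. Sites are independent, and identically distributed within each locus. We write $f=(f_1,\dots,f_m)$ for the observed relative frequencies of site patterns.

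*Coverage graph.*—A *cord* is a pair of taxa sampled at a common locus. The *coverage graph* $G$ has the taxa as vertices and the cords as edges. We always assume that $G$ is connected. A set of taxa is *connected* if it induces a connected subgraph. The coverage pattern is *overlapping* if

- (O1) every two loci share a taxon, and
- (O2) $G$ stays connected when any one taxon is deleted.

An outgroup sampled at all loci guarantees (O1), but is not required.

*Trees.*—We identify an unrooted binary tree on $X$ with its $2n-3$ splits. A *weighted tree* $\tau$ is a binary tree with nonnegative edge lengths, with the edges of length zero collapsed. Equivalently, it is a set of compatible splits with positive lengths (Semple and Steel 2003). It is *resolved* if it has $2n-3$ splits. It is *resolved on every locus* if each induced tree $\tau|L_i$ has $2|L_i|-3$ splits. The *stand* of a binary tree $T$ is the set of binary trees that induce the same tree as $T$ on every $L_i$. With unlinked edge lengths, a stand is a terrace.

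*Cord distances.*—Let $\mathbb R^G$ be the space of real vectors indexed by cords. For a split with side $S$, let $\delta_S\in\mathbb R^G$ be the indicator of the cords with exactly one end in $S$. The path lengths of $\tau$ on the cords form the vector
$$d_\tau=\sum_S\tau(S)\,\delta_S,$$
where the sum is over the splits of $\tau$ and $\tau(S)$ is the length of the split. Let $V_\tau$ be the span of these $\delta_S$, and define $V_T$ likewise for a binary tree $T$. We say that $T$ *fits* a vector $d$ if some nonnegative edge lengths on $T$ give cord distances $d$. The vectors fitted by $T$ form a closed polyhedral cone.

*Models.*—Locus $i$ follows a stationary reversible Markov process whose normalized rate matrix $Q_i$ has positive off-diagonal entries. Rates may vary across sites according to a fixed distribution on finitely many positive values. All loci use one weighted tree, with its lengths multiplied by $r_i$ at locus $i$.

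In the *homotachy* model every $r_i$ is 1. In the *proportional* model $r_1=1$ and the other $r_i$ are free. For that model we assume that any two loci are joined by a chain of loci in which neighbours share a cord.

The free parameters in $(Q_i,r_i)$ form a vector $\psi$ in an open semialgebraic set $\Psi\subseteq\mathbb R^s$. We assume that $\psi$ and the collection of all $(Q_i,r_i)$ are rational functions of each other. This covers the JC, HKY and GTR models, with rate matrices known or estimated, and shared or not.

*Maximum likelihood.*—A *maximizer* is a weighted tree that, with some $\psi$, attains the global maximum of the likelihood. A binary tree is an *ML tree* if it contains all the splits of some maximizer. Ties and zero-length edges therefore count in a tree's favour. The *bootstrap proportion* of a split is the conditional probability that it occurs in an ML tree when sites are resampled within loci. Our bootstrap results hold however ties are broken.

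The model is *correct* if the data come from some $\psi_0$ and a resolved weighted tree $\tau_0$. We then write $T$ for its topology, $d_0$ for its cord distances, and $p_0$ for its pattern probabilities.

### *Properties of linked models*

A weighted tree on $L_i$ is determined by its distances. So the pattern probabilities depend on $\tau$ only through $d=d_\tau$, and we write them as $p(d,\psi)$.

This function extends beyond trees on $X$. Fix a binary tree on each $L_i$. Let $W\subseteq\mathbb R^G$ consist of the vectors whose restriction to each $L_i$ is a linear combination of the split vectors of that locus tree. Let $W^+$ be the open subset of $W$ on which all these coefficients are positive. Each $d\in W^+$ gives positive edge lengths to every locus tree, so $p(d,\psi)$ is smooth and strictly positive on $W^+\times\Psi$.

The parameters can be recovered from $p$. The joint distribution of states on a cord $xy$ at locus $i$ is $\Pi_iM(r_i\,d(x,y)\,Q_i)$. Here $\Pi_i$ is the diagonal matrix of stationary frequencies and $M$ is the moment generating function of the site rates. On the real line $M$ is analytic with positive derivative, and $Q_i$ has real eigenvalues. Applying $M^{-1}$ as a matrix function therefore recovers $r_i\,d(x,y)\,Q_i$. The normalization then gives $Q_i$, and shared cords give the $r_i$. Thus there is a smooth map $\Lambda$, defined on an open set, with
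$$\Lambda(p(d,\psi))=(d,\psi)\tag{1}$$
whenever all cord distances are positive. In particular, the derivative of $p$ is injective.

**Proposition 1.** *Let $K$ be a compact set of parameters $(\tau,\psi)$ with positive pendant lengths. There are $\varepsilon,C>0$ such that the following holds for large $k$. If $(\tau,\psi)\in K$ and $\|f-p(d_\tau,\psi)\|\le\varepsilon$, then maximizers exist, and each maximizer $\hat\tau$ satisfies*
$$\|d_{\hat\tau}-d_\tau\|\le C\,\|f-p(d_\tau,\psi)\|.$$

*Proof.* Write $p=p(d_\tau,\psi)$, and let $\hat p$ come from any parameter with at least the same likelihood. In terms of Kullback–Leibler divergence,
$$\sum_i \frac{k_i}{k}\,\mathrm{KL}(f_i\|\hat p_i)\le\sum_i \frac{k_i}{k}\,\mathrm{KL}(f_i\|p_i)=O(\|f-p\|^2).$$
Pinsker's inequality gives $\|\hat p-p\|=O(\|f-p\|)$. For small $\varepsilon$, Equation (1) gives the same bound on the errors in $d$ and $\psi$. Since $G$ is connected, every edge lies on the path of some cord. All such parameters therefore lie in a compact set, and the maximum is attained. ∎

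Which distances suffice to determine a tree is the "lasso" problem of Dress et al. (2012), from whom we take the word *cord*. Huber and Popescu (2013) solved it for clock-like rooted trees, and Bernstein (2017) related the spaces $V_T$ to tropical geometry. Those results concern exact distances. Our concern is what sampling error does to the choice among the trees that fit.

## New Results on Linked Models

### *1. Unzipping a tree*

Call a split *coherent* if both of its sides are connected, and call a tree coherent if all its splits are. Coherent binary trees are the "bond carvings" of $G$ in the sense of Seymour and Thomas (1994).

For an overlapping pattern, at most one side of any split is disconnected (see the Appendix). To *unzip* a weighted tree $\tau$, take each split with a disconnected side $S$ and replace it by the splits $C\,|\,X\setminus C$, one for each connected component $C$ of $S$. Each new split inherits the old length, and the lengths of repeated splits are added. Denote the result by $U(\tau)$.

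**Proposition 2.** *Suppose the coverage pattern is overlapping.*

*(i) $U(\tau)$ is the unique coherent weighted tree with cord distances $d_\tau$.*

*(ii) If $U(\tau)$ is resolved, then $\tau=U(\tau)$. Every coherent binary tree $T'$ has $\dim V_{T'}=2n-3$.*

*(iii) Some coherent binary tree contains all the splits of $U(\tau)$.*

*(iv) There is a constant $C$ such that the lengths of any split in $U(\tau)$ and $U(\tau')$ differ by at most $C\|d_\tau-d_{\tau'}\|$, where absent splits have length zero.*

The proof is in the Appendix. When one taxon is sampled at every locus, unzipping amounts to single-linkage clustering, and (ii) is close to the binary case of Huber and Popescu (2013). The proof shows that (O1) supplies a root even when no taxon does.

### *2. Maximum likelihood avoids coincidences between loci*

In the four-taxon example, the true tree forces an equation between quantities estimated from different loci. The next result says that a maximizer almost never satisfies such an equation if an equally good tree is free to violate it. It applies to every coverage pattern and does not need a correct model.

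**Proposition 3.** *Let the sites at each locus have any strictly positive pattern distribution. With probability $1-O(k^{-1/2})$ the following holds. Whenever a maximizer $\tau$ is resolved on every locus, and a binary tree $T'$ fits $d_\tau$ with positive pendant lengths, we have*
$$V_{T'}\subseteq V_\tau.$$
*The bound is uniform over distributions whose entries are bounded away from zero.*

The proof is in the Appendix. It is familiar that a larger model almost always fits better than a submodel in its interior. On a boundary or at a singularity this can fail (see Drton 2009), and $T'$ may well have edges of length zero. The key point is that, on a terrace, the resolutions of a polytomy balance one another, so the boundary offers no protection.

### *3. Impact on tree inference and bootstrap proportions*

**Theorem 4.** *Suppose the coverage pattern is overlapping.*

*(a) For any strictly positive pattern distributions, the probability that some resolved maximizer is not coherent is $O(k^{-1/2})$.*

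*Now let the model be correct, with any true tree and any positive edge lengths. Let $\mathcal U$ be the set of coherent binary trees that contain all the splits of $U(\tau_0)$.*

*(b) With probability $1-O(k^{-1/2})$, every maximizer is resolved and has its topology in $\mathcal U$. This holds uniformly for generating distributions in a neighbourhood of $p_0$. Under $p_0$, the lengths of all splits converge in probability to their lengths in $U(\tau_0)$, at rate $k^{-1/2}$.*

*(c) Each member of $\mathcal U$ is the unique ML tree with probability bounded away from zero for large $k$.*

*(d) Almost surely, the bootstrap proportion tends to 1 for every split of $U(\tau_0)$ and to 0 for every incoherent split.*

*In particular, ML is consistent if $T$ is coherent. Otherwise the probability that $T$ is an ML tree tends to zero.*

*Proof.* Work on the event of Proposition 3. Let $\hat\tau$ be a maximizer and put $\sigma=U(\hat\tau)$. Then $\sigma$ is also a maximizer. Suppose that
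$$\sigma\text{ has positive pendant lengths and is resolved on every locus.}\tag{2}$$
By Proposition 2(iii), a coherent binary tree $T'$ fits $d_\sigma$ with positive pendant lengths. Hence $V_{T'}\subseteq V_\sigma$. Since $\dim V_{T'}=2n-3$, the tree $\sigma$ is resolved. Proposition 2(ii) now gives $\hat\tau=\sigma$, so $\hat\tau$ is resolved and coherent.

Unzipping leaves the locus trees unchanged. It also keeps the trivial splits, which are coherent by (O2). So (2) holds whenever $\hat\tau$ is resolved, which proves (a). For the same reasons, $U(\tau_0)$ has both properties in (2).

By Propositions 1 and 2(iv), the lengths in $\sigma$ and $U(\tau_0)$ differ by $O(\|f-p_0\|)$. If $f$ lies in a small fixed neighbourhood of $p_0$, then $\sigma$ contains all the splits of $U(\tau_0)$, and so (2) holds. By Chebyshev's inequality this has probability $1-O(k^{-1})$, uniformly for generating distributions in a smaller neighbourhood. This proves (b). A bootstrap replicate is generated from $f$, and $f\to p_0$ almost surely, so (d) follows.

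For (c), fix $T'\in\mathcal U$. Form $\tau_k$ from $U(\tau_0)$ by giving length $h/\sqrt k$ to each additional split of $T'$. Let $\mathbb P_k$ be the law of the data under $(\tau_k,\psi_0)$, and let $\mathbb P_0$ be their true law. By Chebyshev's inequality and Propositions 1 and 2(iv), there is a constant $c$, independent of $h$, with the following property. For large $k$, with $\mathbb P_k$-probability at least $1/2$, the lengths in every $U(\hat\tau)$ are within $c/\sqrt k$ of those in $\tau_k$.

Take $h>c$. Then $U(\hat\tau)$ is resolved with topology $T'$, and so equals $\hat\tau$. Thus the event $E$ that $T'$ is the unique ML tree has $\mathbb P_k(E)\ge1/2$. The pattern probabilities under the two laws differ by $O(k^{-1/2})$, so
$$\mathbb E_0\big[(d\mathbb P_k/d\mathbb P_0)^2\big]=(1+O(1/k))^k=O(1).$$
The Cauchy–Schwarz inequality now bounds $\mathbb P_0(E)$ away from zero. ∎

The splits of $U(\tau_0)$ depend only on $T$ and the coverage pattern. The failure therefore needs no long or unequal edges, and by (b) it survives small violations of the model. Nor is ML simply choosing among equally valid explanations. If $T$ is incoherent, Proposition 2 shows that no tree in $\mathcal U$ can generate $p_0$ with positive edge lengths. In the four-taxon example, the true tree is the only binary tree that can.

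The damage can be total. Take any rooted binary tree $R$ with at least two leaves. Replace each leaf $j$ by a cherry $(a_j,b_j)$, and join the root to a further cherry $(x,y)$. Let one locus contain $x,y$ and all the $a_j$, and let another contain $x,y$ and all the $b_j$. Every nontrivial split of this true tree is incoherent. The unzipped tree consists of two copies of $R$, one per locus, attached at a single point between $x$ and $y$. With probability tending to one, all $n-3$ nontrivial splits of the ML tree are false. Of these, $n-4$ have bootstrap proportions tending to 100%.

Data missing at random cause the same problem. Two taxa without a common locus are, in the limit, never recovered as sisters. If $((a,b),c)$ is a true clade and $ac$ is its only cord, then the false clade $\{a,c\}$ receives full support. Suppose there are 12 loci and a completely sampled outgroup. Let every other sequence be present independently with probability 0.2, conditional on each taxon having at least one. Direct calculation shows that a given true cherry is incoherent with probability 0.55. A given three-taxon clade unzips to a false cherry with probability 0.28.

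### *4. Arbitrary coverage patterns*

Without overlap we have no explicit limit tree, but the dichotomy remains. Let $r(G)$ be the maximum of $\dim V_{T'}$ over all binary trees $T'$. Bernstein (2017, Theorem 3.6) gives a combinatorial description of the matroid of which this is the rank.

**Theorem 5.** *Let the model be correct, with any coverage pattern and true tree $T$. For all edge lengths outside a finite union of hyperplanes, one of the following holds.*

*(a) Every binary tree $T'$ that fits $d_0$ has $V_{T'}=V_T$. With probability tending to one, the ML trees are exactly these trees, including $T$.*

*(b) Some binary tree $T'$ that fits $d_0$ has $V_{T'}\supsetneq V_T$. The probability that $T$ is an ML tree is $O(k^{-1/2})$.*

*Case (b) occurs on a nonempty open set of edge lengths if $\dim V_T<r(G)$, and never occurs if $\dim V_T=r(G)$.*

*Proof.* For each $T'$, the vectors of $V_T$ fitted by $T'$ form a polyhedral cone. Its boundary in $V_T$ lies in finitely many hyperplanes. Call the edge lengths *generic* if $d_0$ avoids these hyperplanes for every $T'$.

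For generic lengths, a tree $T'$ that fits $d_0$ fits a neighbourhood of $d_0$ in $V_T$, and so $V_{T'}\supseteq V_T$. The vectors of the trivial splits belong to $V_T$. By subtracting a small multiple of their sum and adding it back, we see that $T'$ fits a smaller neighbourhood with positive pendant lengths.

A tree that does not fit $d_0$ fits no nearby vector. By Proposition 1, with probability $1-O(k^{-1})$ every maximizer has $d_{\hat\tau}$ near $d_0$, and so every ML tree fits $d_0$. In case (a) this gives $d_{\hat\tau}\in V_T$. Every tree that fits $d_0$ then fits $d_{\hat\tau}$ and is an ML tree.

In case (b), suppose that $T$ contains the splits of a maximizer $\hat\tau$. Then $d_{\hat\tau}$ lies in $V_T$ near $d_0$. So $\hat\tau$ is resolved on every locus, and $T'$ fits $d_{\hat\tau}$ with positive pendant lengths. But $V_{T'}\not\subseteq V_{\hat\tau}$, so Proposition 3 gives the bound.

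Clearly (b) is impossible if $\dim V_T=r(G)$. For the converse we use tropical geometry, following Bernstein (2017). Enlarge the cone of each binary tree by allowing pendant lengths of either sign. With complete coverage, the union of these cones is, up to sign, the tropicalization of the irreducible variety $\mathrm{Gr}(2,n)$ (Speyer and Sturmfels 2004). Tropicalization commutes with coordinate projections, and takes an irreducible variety to a polyhedral complex of pure dimension (Maclagan and Sturmfels 2015, Corollary 3.2.13 and Theorem 3.3.5). The union of the enlarged cones in $\mathbb R^G$ is therefore covered by those of dimension $r(G)$.

Start with generic lengths on $T$, and choose $T'$ with $\dim V_{T'}=r(G)$ whose enlarged cone contains $d_0$. Add $t$ to every pendant length. For large $t$, the tree $T'$ fits the new distances, and the new lengths are generic. If $\dim V_T<r(G)$, then (b) holds for these lengths and all nearby ones. ∎

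We can also say which patterns are safe whatever the true tree may be.

**Proposition 6.** *Let the model be correct, and let every locus have at least four taxa. If every two taxa share a locus, ML is consistent for every tree. Otherwise there is a true tree that, for all positive edge lengths, is an ML tree with probability $O(k^{-1/2})$.*

*Proof.* The first claim follows from Proposition 1 and the four-point condition.

Suppose that $a$ and $b$ share no locus. Choose $\{a,x_1,x_2,x_3\}$ within one locus and $\{b,y_1,y_2,y_3\}$ within another, indexed so that $x_i=y_j$ only if $i=j$. Partition $X\setminus\{a,b\}$ into sets $X_1,X_2,X_3$ with $x_i,y_i\in X_i$. Let $T$ have splits with sides $\{a,b\}$, $X_1$, $X_2$, $X_3$ and $\{a,b\}\cup X_1$. Define
$$\begin{aligned}F(d)={}&[d(a,x_2)+d(x_1,x_3)-d(a,x_1)-d(x_2,x_3)]\\&-[d(b,y_2)+d(y_1,y_3)-d(b,y_1)-d(y_2,y_3)].\end{aligned}$$
On $T$ each bracket is twice the length of the same edge, so $F$ vanishes on $V_T$.

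Obtain $T'$ by replacing the side $\{a,b\}$ with $\{a\}\cup X_1$. Since $F(\delta_{\{a\}\cup X_1})=2$, we have $V_{T'}\not\subseteq V_T$. Since $\delta_{\{a,b\}}=\delta_{\{a\}}+\delta_{\{b\}}$, the tree $T'$ fits every vector of $V_T$ near $d_0$ with positive pendant lengths. Apply Propositions 1 and 3 as in case (b) above. ∎

### *5. Convergence to a single wrong tree*

In Theorem 4, a wrong limit always contains a polytomy. For general coverage patterns even this warning can be absent.

**Theorem 7.** *Under a correct homotachy model, there are a coverage pattern on nine taxa, binary trees $T\ne T'$, and a nonempty open set of edge lengths on $T$ with the following property. With probability $1-O(k^{-1/2})$, the unique ML tree is $T'$. All its estimated edge lengths converge to positive limits, and all its bootstrap proportions tend to 1.*

The construction and proof are in the Appendix. Both trees generate the true distribution, but the relevant edge lengths form an open set for $T$ and a set of measure zero for $T'$. ML chooses the tree that needs the exceptional lengths.

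### *6. Extension to heterotachy*

The true tree in the simulations of Sanderson et al. (2014) was coherent, which explains why removing heterotachy restored accuracy. We now show that their phenomenon is general.

**Proposition 8.** *Use the homotachy model with one known rate matrix. Suppose the coverage pattern is overlapping, $T$ is coherent, and the stand of $T$ contains a tree one nearest neighbour interchange away. Then there are an edge $g$ and a locus $j$ such that, for every small $\eta>0$, some positive edge lengths on $T$ have the following properties.*

*(a) If $g$ is lengthened by $\eta$ at locus $j$ alone, the probability that $T$ is an ML tree tends to zero.*

*(b) If either this heterotachy is removed or the missing sequences are supplied, ML is consistent.*

The proof is in the Appendix. When some taxon is sampled at every locus, stands are connected by nearest neighbour interchanges (Sanderson et al. 2011). The last hypothesis then says only that the terrace has more than one tree.

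## Discussion

Linking edge lengths does add information. For an overlapping pattern, it recovers every coherent tree, however large its terrace. But it also confines the estimate to a set of trees fixed in advance by which sequences were collected. If the true tree lies outside that set, taxa are grouped by the loci they share, and longer sequences strengthen the support for those groups. With a correct model, the answer to the question of Sanderson et al. (2014) thus depends on coherence: linking resolves the ambiguity for a coherent tree, and replaces it with error for any other.

The bootstrap fails because it records how often a clade wins, whatever the margin. The best log-likelihood exceeds that of the true tree by at most $\sum_ik_i\,\mathrm{KL}(f_i\|p_{0,i})$, which is bounded in probability. This suggests a remedy. The trees within $\log k$ of the best score include $T$ with probability tending to one, and their strict consensus then has no false split.

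Two other safeguards follow from our results. For overlapping patterns, the limit is wrong exactly when some estimated edge length tends to zero. One very short edge should therefore cast doubt even on well supported clades far from it. Also, a single locus sampled for all taxa makes every tree coherent. This restores consistency, provided that locus is a nonvanishing fraction of the data.

Our results concern global maxima, with fixed taxa and growing sequences. We have not treated heuristic searches or an estimated distribution of rates across sites. It also remains open to describe explicitly the trees that ML returns when some pairs of loci share no taxon.

## Appendix: Proofs of Propositions 2, 3 and 8 and Theorem 7

### *Proof of Proposition 2*

*Two disconnected sets cannot cover $X$.*—Suppose that $S\cup S'=X$. Suppose also that $S=A\sqcup B$ and $S'=A'\sqcup B'$, with all four parts nonempty, and that no cord joins $A$ to $B$ or $A'$ to $B'$.

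Choose a locus $L$ meeting $A$ and a locus $L'$ meeting $B$. They share a taxon. It cannot lie in $S$, so we may suppose it lies in $A'$. Then both loci miss $B'$. Choose a locus $L''$ meeting $B'$, and hence missing $A'$. A taxon shared by $L''$ and $L$ lies outside $S'$, and so lies in $A$. Likewise $L''$ meets $B$. This gives a cord from $A$ to $B$, a contradiction.

In particular, every split has a connected side.

*Existence in (i).*—Let $S$ be a disconnected side of a split of $\tau$, and let $C$ be a component of $S$. The set $X\setminus S$ is connected, and every component of $S$ has a cord to it because $G$ is connected. So $C\,|\,X\setminus C$ is coherent. No cord joins two components, so $\delta_S=\sum_C\delta_C$ and the cord distances are preserved.

It remains to check compatibility. A coherent split of $\tau$ has a side contained in $S$ or in $X\setminus S$. That side is connected, so it lies in $C$ or in $X\setminus C$. Two disconnected sides in $\tau$ do not cover $X$, so they are nested or disjoint. The same is then true of their components. Thus $U(\tau)$ is a coherent weighted tree.

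*A common root.*—Let $\sigma$ and $\sigma'$ be weighted trees with equal cord distances. View them as continuous metric trees, with metrics $d$ and $d'$. Let $H_i$ be the subtree of $\sigma$ spanned by $L_i$. There is an isometric embedding $\phi_i:H_i\to\sigma'$ that fixes the taxa of $L_i$. Put
$$I_j=\{u\in H_1\cap H_j:\phi_1(u)=\phi_j(u)\}.$$
Two isometries that agree at the ends of a path agree along it, so each $I_j$ is a closed subtree.

Given $j$ and $j'$, choose $x\in L_1\cap L_j$, $y\in L_1\cap L_{j'}$ and $z\in L_j\cap L_{j'}$. The three distances among these taxa agree in $\sigma$ and $\sigma'$. Their median in $\sigma$ lies on each of the three connecting paths, at positions determined by those distances. So $\phi_1$, $\phi_j$ and $\phi_{j'}$ all send it to their median in $\sigma'$. Hence $I_j\cap I_{j'}\ne\emptyset$.

Finitely many pairwise intersecting subtrees of a tree have a common point, by the Helly property. Let $\rho$ be common to all the $I_j$, and put $\rho'=\phi_1(\rho)$. Then $d(\rho,x)=d'(\rho',x)$ for every taxon $x$.

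*Uniqueness in (i).*—Define the Gromov product
$$h(x,y)=\tfrac12\,[d(\rho,x)+d(\rho,y)-d(x,y)],$$
which is the length shared by the paths from $\rho$ to $x$ and to $y$. Define $h'$ likewise in $\sigma'$. Then $h=h'$ on cords, and
$$h'(x,z)\ge\min\{h'(x,y),h'(y,z)\}.\tag{3}$$

Suppose that $\sigma$ is coherent. Let $u$ be a point of $\sigma$, and let $K$ be a component of $\sigma\setminus\{u\}$ that does not contain $\rho$. The taxa in $K$ form one side of a split. Any two of them are therefore joined by a chain of cords within $K$, and each of these cords has $h>d(\rho,u)$. By (3),
$$h'(x,y)>d(\rho,u)\quad\text{for all taxa }x,y\in K.\tag{4}$$

If $h(x,y)>0$, let $u$ approach the median of $\rho,x,y$ from the side of $\rho$. Then (4) gives $h'(x,y)\ge h(x,y)$. This inequality is trivial if $h(x,y)=0$. So $d'\le d$ on all pairs of taxa. If $\sigma'$ is also coherent, symmetry gives $d'=d$, and hence $\sigma'=\sigma$.

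*Part (ii).*—Let $\sigma$ be coherent and resolved, and let $\sigma'$ be any weighted tree with the same cord distances. Suppose that $h'(x,y)>h(x,y)=t$, and let $u$ be the median of $\rho,x,y$ in $\sigma$. Since $h'(x,y)\le\min\{d(\rho,x),d(\rho,y)\}$, neither taxon lies at $u$. They lie in different components $K_x$ and $K_y$ of $\sigma\setminus\{u\}$, neither of which contains $\rho$.

Because $\sigma$ is resolved, the taxa in $K_x\cup K_y$ form one side of a split or all of $X$. They are thus connected, so there is a cord $x'y'$ with $x'\in K_x$ and $y'\in K_y$. By (3) and (4),
$$h'(x',y')\ge\min\{h'(x',x),\,h'(x,y),\,h'(y,y')\}>t=h(x',y').$$
This is impossible on a cord. So $h'=h$ and $\sigma'=\sigma$.

In particular, no small change to positive lengths on a coherent binary tree preserves its cord distances. Its split vectors are therefore independent.

*Part (iii).*—First add any missing trivial splits, which are coherent by (O2). Suppose that some vertex has at least four branches. Contract the taxa of each branch to a single vertex of $G$, giving a graph $H$. By coherence, $H$ stays connected when any one vertex is deleted.

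Choose an edge $ab$ of $H$ and a component $K$ of $H-\{a,b\}$, with $K$ as large as possible over all such choices. Suppose that there is another component $K'$. Both $a$ and $b$ have neighbours in each component. If $c\in K'$ is adjacent to $a$, then $K\cup\{b\}$ is connected in $H-\{a,c\}$, contrary to the choice of $K$.

So $H-\{a,b\}$ is connected, and the union of branches $a$ and $b$ defines a new coherent split compatible with the others. Repeat until the tree is binary.

*Part (iv).*—By (iii), we can write $U(\tau)$ and $U(\tau')$ as nonnegative length vectors $l$ and $l'$ on two coherent binary trees. Let $A$ and $A'$ be the linear maps from lengths to cord distances.

Hoffman (1952) showed that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So $(l,l')$ is within $O(\|Al-A'l'\|)$ of a nonnegative pair with equal cord distances. By (i), the two members of that pair are the same weighted tree. There are finitely many pairs of binary trees, so the constant can be chosen uniformly. ∎

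### *Proof of Proposition 3*

Let $N_\omega$ be the count of pattern $\omega$, where patterns at different loci are regarded as different. Let $\tau$ and $T'$ be as in the statement, and form $W$ from the locus trees of $\tau$. The log-likelihood
$$\ell(d,\psi)=\sum_\omega N_\omega\log p_\omega(d,\psi)$$
is smooth on $W^+\times\Psi$.

*Step 1: The derivative vanishes on $V_\tau+V_{T'}$.*—Let $\gamma$ be the derivative of $\ell$ with respect to $d$ at the maximum. Positive edge lengths can be varied in both directions, so $\gamma$ vanishes on $V_\tau$. The derivative with respect to $\psi$ vanishes as well.

Let $\tau'$ be a weighted tree on $T'$ with positive pendant lengths and $d_{\tau'}=d_\tau$. It is also a maximizer, and it has the same locus trees as $\tau$. Consider any split compatible with $\tau'$, with side $S$. On each locus it induces either no split or a split of the resolved locus tree. So $\delta_S\in W$. Adding this split to $\tau'$ with a small positive length gives a weighted tree, so
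$$\gamma(\delta_S)\le0,\tag{5}$$
with equality if the split already belongs to $\tau'$.

Now take a split of $T'$ that is absent from $\tau'$. One of its sides is a union of $j$ of the branches $B_1,\dots,B_r$ at some vertex of $\tau'$. These branches partition $X$, because all pendant lengths are positive. Write $B_J=\bigcup_{a\in J}B_a$. Then
$$\sum_{|J|=j}\delta_{B_J}=\binom{r-2}{j-1}\sum_{a=1}^r\delta_{B_a}.\tag{6}$$
Indeed, both sides equal $2\binom{r-2}{j-1}$ on a cord between different branches, and zero on any other cord. This identity is a form of the balancing condition of tropical geometry.

Apply $\gamma$ to (6). The right side gives zero, and by (5) every term on the left is at most zero. So every term is zero, and $\gamma$ vanishes on $V_{T'}$.

*Step 2: The exceptional counts form a null set.*—There are finitely many possibilities for $W$, $V=V_\tau$ and $V'=V_\tau+V_{T'}$. Fix one with $V\subsetneq V'$. Let $\mathcal B$ be the set of real vectors $N$ for which the derivative of $\ell$ vanishes on $V'\times\mathbb R^s$ at some point $\theta\in(V\cap W^+)\times\Psi$. By Step 1, it suffices to show that $\mathbb P(N\in\mathcal B)=O(k^{-1/2})$.

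Fix the $m$ locus totals. This confines $N$ to an affine space, whose dimension we call $D$. For a given $\theta$, the vanishing of the derivative imposes $\dim V'+s$ linear equations on $N$.

These equations are independent of each other and of the totals. Otherwise some nonzero direction $v$ would make $\partial_v\log p_\omega$ constant over the patterns of each locus. That quantity has mean zero under each $p_i$, so the constants would be zero. This contradicts the injectivity of the derivative of $p$.

The solutions $(\theta,N)$ therefore form a smooth manifold of dimension
$$(\dim V+s)+D-(\dim V'+s)<D.$$
Its projection to the $N$ coordinates has measure zero. So each slice of $\mathcal B$ with fixed totals has empty interior.

*Step 3: The counts rarely fall in this set.*—The counts are discrete, so measure zero is not enough. The functions $p_\omega$ and their derivatives are definable in the real field with exponentiation, because each $Q_i$ is diagonalizable over the reals. Hence $\mathcal B$ is definable.

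That structure is o-minimal (Wilkie 1996), so the cell decomposition theorem applies (van den Dries 1998, Chapter 3). It says that, for any ordering of the coordinates, a definable set is a finite union of cells. On a cell, each coordinate either is a continuous function of the preceding ones, or ranges over an open interval whose ends are continuous in them or infinite.

Use as coordinates the $m$ totals, followed by all the counts except that of one reference pattern at each locus. By Step 2, on each cell of $\mathcal B$ some count $N_\omega$ is a function of the preceding coordinates. Condition on all coordinates except $N_\omega$. At most one value of $N_\omega$ then puts $N$ in the cell.

The conditional law of $N_\omega$ is binomial. Its number of trials $Z$ is the combined count of $\omega$ and its reference pattern, and its success probability is bounded away from 0 and 1. Any one value therefore has probability $O((1+Z)^{-1/2})$. The variable $Z$ is itself binomial with mean of order $k$, so
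$$\mathbb E\big[(1+Z)^{-1/2}\big]\le\big(\mathbb E[(1+Z)^{-1}]\big)^{1/2}=O(k^{-1/2}).$$
The cells depend on neither $k$ nor the generating distribution. Summing over them proves the proposition, with the stated uniformity. ∎

### *Proof of Theorem 7*

The taxa are $x_1,x_2,x_3,y_1,y_2,y_3,a,b,c$. There are two three-taxon loci, $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3\}$, and the nine two-taxon loci in the table below. This gives 15 cords. With lengths in any fixed unit, the two trees are

```
T  = (((x1:1,((a:3,c:1):3,b:1):2):7,(x2:10,x3:10):2):20,y2:6,(y1:10,y3:10):4)
T' = ((((((x1:3,b:1):3,c:1):1,a:2):3,x3:10):4,x2:6):20,y1:8,(y2:10,y3:10):2)
```

Four of the six nontrivial splits of $T'$ are absent from $T$. Both trees give distance 20 to every pair within a three-taxon locus. They also agree on the other cords:

| Cord | $x_1y_1$ | $x_2y_2$ | $x_3y_3$ | $ax_1$ | $ay_2$ | $bx_1$ | $by_3$ | $ac$ | $bc$ |
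|---|---|---|---|---|---|---|---|---|---|
| Distance | 42 | 38 | 46 | 9 | 41 | 4 | 44 | 4 | 5 |

We determine all weighted trees with these cord distances $d_0$.

The $x_i$ span a tripod with legs of length 10, and so do the $y_i$. The tripods are disjoint, since otherwise $d(x_3,y_3)\le40$. They are therefore joined by a path of some length $t$. Suppose this path starts on leg $i$ of the first tripod at distance $u$ from its centre, and ends on leg $j$ of the second at distance $v$ from its centre. With $e_1,e_2,e_3$ the standard basis vectors,
$$(42,38,46)=(20+t+u+v)(1,1,1)-2ue_i-2ve_j.$$
Some index differs from both $i$ and $j$, so $20+t+u+v=46$. Hence $ue_i+ve_j=(2,4,0)$ and $t=20$. There are two cases.

*Case $(i,u,j,v)=(1,2,2,4)$.*—Here $d(x_1,y_2)=34$ and $d(x_1,y_3)=42$. Both $a$ and $b$ leave the six-taxon tree at the point of leg 1 at distance 1 from $x_1$. They lie at distances 8 and 3 from that point, and share a stem of some length $z\le3$.

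The triangle inequality through $c$ gives $11-2z\le9$, so $z\ge1$. Taxon $c$ joins the path from $a$ to $b$ at distance $5-z$ from $a$, which is 3 short of the stem. So all the nontrivial splits of $T$ have positive length. Every $z\in[1,3]$ is possible, so $\dim V_T\le14$.

*Case $(i,u,j,v)=(2,4,1,2)$.*—Here $d(x_1,y_2)=d(x_1,y_3)=46$. Taxa $a$ and $b$ leave leg 1 at distances 7 and 3 from $x_1$, along paths of lengths 2 and 1. Then $d(a,b)=7$, and $c$ joins leg 1 at distance 6 from $x_1$ by an edge of length 1. This is exactly the weighted tree $T'$ above. Its 15 lengths are positive and uniquely determined, so $V_{T'}=\mathbb R^{15}$.

Thus only $T$ and $T'$ fit $d_0$, and no other binary tree fits any sufficiently close vector. Moreover, $T'$ fits every nearby vector with positive lengths.

Let the generating distribution lie in a small neighbourhood of $p_0$. By Propositions 1 and 3, with probability $1-O(k^{-1/2})$ every maximizer $\hat\tau$ has $d_{\hat\tau}$ near $d_0$ and $V_{\hat\tau}=\mathbb R^{15}$. This excludes $T$, so $\hat\tau$ is resolved with topology $T'$. The bound is uniform over the neighbourhood. It therefore covers all nearby edge lengths on $T$, and their bootstrap replicates. The estimated lengths converge by Proposition 1. ∎

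### *Proof of Proposition 8*

Let $e$ be the edge at which the interchange takes place. No locus meets all four subtrees around $e$, since otherwise the interchange would alter its tree. So every edge of a locus tree, viewed as a path in $T$, contains an edge other than $e$.

Choose lengths $l^0$ on $T$ that are positive except for $l^0(e)=0$. All locus trees are then resolved. The pattern probabilities $p(l)$ are thus defined and smooth for $l$ near $l^0$, even when $l(e)$ is negative.

By Proposition 2(ii) and Equation (1), the Fisher information at $l^0$ is nonsingular. Let $f$ be near $p(l^0)$ and let the proportions $k_i/k$ be near $w_i$. The implicit function theorem gives a unique stationary point $l^*(f)$ of the log-likelihood near $l^0$. It depends smoothly on $f$ and on the proportions, and $l^*(p(l))=l$.

Suppose that $T$ is an ML tree for such an $f$. Its optimal lengths are near $l^0$, by Propositions 1 and 2(ii). They form a stationary point, by Step 1 of the proof of Proposition 3. Hence
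$$T\text{ is an ML tree only if }l^*(f)(e)\ge0.\tag{7}$$

Let $c_{i,g}$ be the derivative of $l^*(f)(e)$, at $f=p(l^0)$ and proportions $w_i$, when edge $g$ is lengthened at locus $i$ alone. Since $l^*(p(l))=l$,
$$\sum_ic_{i,e}=1,\qquad \sum_ic_{i,g}=0\quad(g\ne e).$$
So $c_{i,e}\ne0$ for some $i$. The edge of $T|L_i$ that contains $e$ contains another edge $g$ of $T$, and $c_{i,g}=c_{i,e}\neq0$. The second identity then gives a locus $j$ with $c_{j,g}=-2\kappa<0$.

Obtain $l$ from $l^0$ by setting $l(e)=\kappa\eta$. Generate data from $l$, with $g$ lengthened by $\eta$ at locus $j$. Then $l^*(f)(e)$ converges in probability to
$$\kappa\eta-2\kappa\eta+O(\eta^2),$$
which is negative for small $\eta$. Together with (7), this proves (a).

Without heterotachy, ML is consistent by Theorem 4. With complete data, the loci can be pooled into one. Let $\bar p$ denote pattern probabilities on all of $X$, and let $1_g$ be the unit vector for edge $g$. The pooled frequencies converge to
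$$(1-w_j)\,\bar p(l)+w_j\,\bar p(l+\eta1_g)=\bar p(l+w_j\eta1_g)+O(\eta^2).$$
Apply Propositions 1 and 2(iv) to this single complete locus, for which every tree is coherent. With probability tending to one, the lengths in every maximizer are within $O(\eta^2)$ of $l+w_j\eta1_g$. The latter lengths are all at least $\kappa\eta$. For small $\eta$, every maximizer therefore has topology $T$, which proves (b). ∎
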